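# Gaussian Fluid Queues in Series with Periodic Input

Claude

*Autonomous unpublished manuscript*

## *Abstract*

We study $n$ fluid queues in series whose arrival and service processes are independent Gaussian Markov processes with stationary increments and a common volatility. When these are Brownian motions, the stationary queue lengths are known to be independent. We treat the opposite extreme, in which they are Brownian bridges that repeat with a common period and every station has spare capacity. We find the joint stationary density for every $n$. For two stations the joint tail is elementary and shows strict negative dependence. For bounded spare capacities, we also determine the cumulant generating function of the total content, at every real argument, up to an error that is bounded in $n$. The formula involves the ladder heights of a Gaussian random walk. For identical stations it gives an explicit central limit theorem and large deviation principle.

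# 1 Introduction

Brownian models of queues in series are tractable largely because of their product form. If arrivals and services are independent Brownian motions with a common volatility, then the stationary queue lengths of a stable line are independent and exponential. The whole line can then be analyzed one station at a time.

Fendick [1] enlarged the Brownian model of one queue to the Gaussian Markov Stationary Increment (GMSI) processes. A $(\theta,\tau)$ GMSI process has covariance $s(\theta-\tau t)$ for $s\le t$. Brownian motion is the case $\tau=0$. The most negatively autocorrelated case on $[0,\Delta]$ is $\tau=\theta/\Delta$, a scaled Brownian bridge. Repeated periodically, the bridge approximates a timetable whose many entries are placed at random once and then kept fixed. Corollary 3 of [1] recovers the stationary law of a single queue with such input, first found by Hajek [2].

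We ask what replaces the product form when such queues are placed in series. Within a period, the total supply and the total capacity of each station are fixed. A surplus in one part of the period therefore forces a deficit in another, and this couples the stations.

## 1.1 Discussion of Results

We assume throughout that the arrival and service processes are independent and have the same volatility $\theta$. From Section 3 on, they are bridges with the same period $\Delta$. We measure time in units of $\Delta$ and content in units of $\sqrt{\theta\Delta}$. Station $k$ is then described by one number $\ell_k>0$, its spare capacity per period.

Theorem 1 gives the joint stationary density of the queue lengths $Q_1,\dots,Q_n$ as a finite sum of Gaussian integrals indexed by indecomposable permutations. For two stations it reduces to

$$P(Q_1>q_1,Q_2>q_2)=e^{-q_1(q_1+\ell_1)-q_2(q_2+\ell_2)}\Big[1-\big(1-e^{-q_1q_2}\big)\big(1-e^{-(q_1+\ell_1)(q_2+\ell_2)}\big)\Big].\tag{1.1}$$

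The number of terms grows factorially with $n$, so long lines need another method. A station maps a periodic arrival pattern to a random periodic departure pattern. Theorem 2 gives explicit eigenfunctions of this map. They do not depend on the spare capacity, and their eigenvalues are given by the ladder height law of a Gaussian random walk.

Theorem 3 deduces that, for every real $\gamma$ and bounded $\ell_k$,

$$\log E\,e^{\gamma(Q_1+\dots+Q_n)}=\sum_{k=1}^n\lambda(\gamma,\ell_k)+O(1),$$

with $\lambda$ explicit. For identical stations, this measures the error made by assuming independence. As $\ell\to0$, the variance per station of a long line tends to about $0.29$ times the variance of $Q_1$. As $\ell\to\infty$, the ratio tends to zero, even though the first two queues become independent. Far in the upper tail, the large deviation rate is twice the rate for independent queues.

## 1.2 Related Work

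The Brownian product form is due to Harrison and Williams [3]; see also O'Connell and Yor [4]. Dębicki, Dieker, and Rolski [5] obtain quasi-product forms for Lévy-driven networks. These results use independent increments. Ferrari and Martin [6] used discrete queues on a cycle to construct invariant measures of exclusion processes. Corwin, Gu, and Sorensen [7] proved a Burke property for a periodic Pitman transform. Those two papers describe laws of flows. To our knowledge, the joint law of the queue lengths in the model studied here has not been found before for any $n\ge2$.

Theorem 1 starts from the transition density of Brownian motions with one-sided collisions. It is given by Warren [8] without drift and by Ferrari, Spohn, and Weiss [9] with drift. We extract from it the law of the lost output, and then the law of the periodic orbit.

The closest precedents for Theorems 2 and 3 concern the totally asymmetric exclusion process on a ring. Derrida, Evans, and Mukamel [10] found its diffusion constant. Derrida and Lebowitz [11] found its large deviation function by the Bethe ansatz. Their scaling function already has the polylogarithmic parameter and the second branch that appear in Section 6. Baik and Liu [12] obtained distributions on the relaxation time scale. Mallick and Prolhac [13] expressed late-time amplitudes through non-intersecting Brownian bridges, and our eigenfunction is a partition function of that kind. Determinants built from paths that hit a profile are central to Matetski, Quastel, and Remenik [14]. The exact identity for a server with prescribed capacity per period, and its expression through ladder heights, appear to be new. Our proof does not use the Bethe ansatz.

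# 2 Queues in Series Driven by GMSI Processes

Let $B_0,\dots,B_n$ be continuous processes starting at zero. We interpret $-B_0$ as the cumulative arrivals and $-B_k$ as the cumulative potential output of station $k$. The queue lengths are

$$Q_k(t)=Q_k(0)+B_k(t)-B_{k-1}(t)+L_k(t)-L_{k-1}(t)\ge0,\qquad 1\le k\le n.$$

Here $L_0\equiv0$. The lost potential output $L_k$ is continuous and non-decreasing, starts at zero, and grows only when $Q_k=0$.

Put $Y_k\equiv B_0+Q_1+\dots+Q_k$ and $x_k\equiv Y_k(0)$, so that $0=x_0\le\dots\le x_n$. Then $Y_k=x_k+B_k+L_k$ is reflected upward from $Y_{k-1}$, and Skorokhod's formula gives

$$Y_k(t)=\max\Big\{x_k+B_k(t),\ \max_{0\le u\le t}\big(Y_{k-1}(u)+B_k(t)-B_k(u)\big)\Big\}.\tag{2.1}$$

Let $\phi_t$ be the $N(0,t)$ density, and let $\phi\equiv\phi_1$. For a permutation $\pi$ of $\{0,\dots,n\}$ and $1\le k\le n$, define two sets of equal size,

$$U_k\equiv\{j:j<k\le\pi(j)\},\qquad D_k\equiv\{j:\pi(j)<k\le j\}.$$

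For $A\subset\{1,\dots,n\}$ and positive $l=(l_k)_{k\in A}$, let

$$p_t^A(x,y,l)\equiv\sum_\pi\operatorname{sgn}(\pi)\Big[\prod_{k\in A}\prod_{j\in D_k}\big(\partial_{y_j}+\partial_{l_k}\big)\Big]\int\prod_{j=0}^n\phi_t\Big(y_j-x_{\pi(j)}-\sum_{k\in A:\,j\in U_k}\xi_{kj}\Big)\,d\xi.\tag{2.2}$$

The sum is over those $\pi$ with $U_k\ne\emptyset$ for all $k\in A$. For each $k\in A$, the variables $\xi_{kj}\ge0$, $j\in U_k$, range over the simplex $\sum_j\xi_{kj}=l_k$, with Lebesgue measure in all coordinates but one. If $U_k=\{j\}$, we simply set $\xi_{kj}=l_k$.

*Proposition 1: Let $B_0,\dots,B_n$ be independent standard Brownian motions, and let $t>0$. On the event that $\{k:L_k(t)>0\}=A$, the vector $\big(Y(t),(L_k(t))_{k\in A}\big)$ has density $p_t^A(x,y,l)$ on $y_0<\dots<y_n$, $l>0$.*

Proof of Proposition 1: We use the following result of [9]. If the $B_k$ are given drifts $\mu_k\ge0$, then $Y(t)$ has density

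$$e^{\mu\cdot(y-x)-t|\mu|^2/2}\det\big[F_{ij}(y_j-x_i)\big]_{i,j=0}^n$$

on $y_0<\dots<y_n$, where

$$F_{ij}(u)\equiv\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=1}e^{tw^2/2+uw}\,\frac{\prod_{k\le j}(w+\mu_k)}{\prod_{k\le i}(w+\mu_k)}\,dw.$$

Since $B(t)=Y(t)-x-L(t)$, Girsanov's theorem shows that without drift

$$E\big[e^{-\mu\cdot L(t)};\,Y(t)\in dy\big]=\det\big[F_{ij}(y_j-x_i)\big]\,dy.\tag{2.3}$$

Expand the determinant, using the variable $w_j$ in the factor $F_{\pi(j),j}$. The term for $\pi$ depends on $\mu_k$ only through

$$\frac{\prod_{j\in D_k}(w_j+\mu_k)}{\prod_{j\in U_k}(w_j+\mu_k)}.\tag{2.4}$$

This ratio is $1$ if $U_k=\emptyset$. Otherwise, let $m=|U_k|$, and let $c(l)$ be the convolution on $[0,\infty)$ of the functions $e^{-w_jl}$, $j\in U_k$. At zero, the derivatives of $c$ of order below $m-1$ vanish, and $c^{(m-1)}(0)=1$. Hence (2.4) is the Laplace transform of the measure

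$$\delta_0(dl)+\Big[\prod_{j\in D_k}(w_j+\partial_l)\Big]c(l)\,dl.$$

Its density is bounded by $e^{-l}$ times a polynomial in $l$ and the $|w_j|$, so Fubini's theorem applies. Integrated over a bounded set of $y$, both sides of (2.3) are therefore Laplace transforms of finite measures on $[0,\infty)^n$. These measures must agree.

Restrict them to the set where $l_k>0$ exactly for $k\in A$, and carry out the $w$ integrals. The function $e^{tw_j^2/2+uw_j}$ yields $\phi_t(u)$, and a factor $w_j$ acts as $\partial_{y_j}$. The result is (2.2). ■

*Corollary 1 (transient distribution for GMSI processes): Let the $B_k$ be independent $(1,\tau_k)$ GMSI processes with drifts $\rho_k$, and let $\tau_kt<1$ for all $k$. Then Proposition 1 holds with the density multiplied by*

$$\prod_{k=0}^n\frac{\phi_{t(1-\tau_kt)}(b_k-\rho_kt)}{\phi_t(b_k)},$$

*where $b_k\equiv y_k-x_k-l_k$, and $l_k\equiv0$ for $k\notin A$.*

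Proof of Corollary 1: Given $B_k(t)$, the path of $B_k$ on $[0,t]$ is a Brownian bridge, whatever the values of $\rho_k$ and $\tau_k$ (Proposition 3 of [1]). The likelihood ratio with respect to Brownian motion is thus the ratio of the endpoint densities. ■

# 3 The Stationary Distribution for Periodic Input

Now let the arrivals and potential outputs be independent $(\theta,\theta/\Delta)$ GMSI processes with drifts $c_0,\dots,c_n$, and let their increments repeat with period $\Delta$. Assume that $c_k>c_0$ for $k\ge1$. Adding the same function to every $B_k$ does not change the queues. After the rescaling of Section 1.1, we may therefore write

$$B_k(t)=\beta_k(t)-\ell_kt,\qquad \ell_k\equiv(c_k-c_0)\sqrt{\Delta/\theta},\tag{3.1}$$

where the $\beta_k$ are independent standard Brownian bridges, extended to $\mathbb R$ with period one. This is the model for the rest of the paper.

Let $\mathcal C$ be the space of continuous functions of period one, with the supremum norm. For $B(t)=\beta(t)-\ell t$ with $\ell>0$, and for $h\in\mathcal C$, define $R_Bh\in\mathcal C$ by

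$$R_Bh(t)\equiv\max_{t-1\le u\le t}\big(h(u)+B(t)-B(u)\big).\tag{3.2}$$

The map $R_B$ is monotone and commutes with adding constants. It also satisfies

$$|R_Bh(t)-\max h|\le\Gamma\equiv\ell+2\|\beta\|\quad\text{for all }t.\tag{3.3}$$

Replacing $u$ by $u-1$ lowers the expression in (3.2) by $\ell$, so the maximum may be taken over all $u\le t$. It follows that

$$Y_0=B_0,\qquad Y_k=R_{B_k}Y_{k-1}\tag{3.4}$$

is a periodic solution of (2.1). For $k\ge1$, the first term in (2.1) tends to $-\infty$. By induction on $k$, every solution agrees with (3.4) after a finite time.

Under (3.4), the law of $(Q_1(t),\dots,Q_n(t))$ does not depend on $t$, because the $B_k$ have stationary increments. We call it the stationary distribution and write $Q_k\equiv Y_k(0)-Y_{k-1}(0)$.

Let $p$ denote (2.2) with $t=1$ and $A=\{1,\dots,n\}$. The sum then runs over the indecomposable permutations, those that preserve none of the sets $\{0,\dots,k-1\}$ with $1\le k\le n$.

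*Theorem 1: For the model (3.1) with $\ell_1,\dots,\ell_n>0$, the stationary vector $(Q_1,\dots,Q_n)$ has density*

$$\frac{p\big(x,x,(\ell_1,\dots,\ell_n)\big)}{\phi(0)\,\phi(\ell_1)\cdots\phi(\ell_n)},\qquad x_0=0,\quad x_k=q_1+\dots+q_k,\tag{3.5}$$

*on $(0,\infty)^n$. The derivatives in (2.2) are taken before setting $y=x$.*

Proof of Theorem 1: First, every $Q_k$ is almost surely positive. Suppose that $k=1$, or that $Q_{k-1}>0$. Then $Y_{k-1}$ has the same increments as $B_{k-1}$ on some interval $(-\delta,0]$. Hence $Q_k\ge\sup_{-\delta<u\le0}(B_{k-1}(u)-B_k(u))>0$. It therefore suffices to identify the law of $(Y_1(0),\dots,Y_n(0))$ on the open set $\mathcal W\equiv\{0<x_1<\dots<x_n\}$.

For the rest of the proof, let the $B_k$ be Brownian motions on $[0,1]$. Use (2.1) to define $Y$ for every $(x_1,\dots,x_n)\in\mathbb R^n$, and set

$$\Theta_k(x)\equiv\max_{0\le u\le1}\big(Y_{k-1}(u)+B_k(1)-B_k(u)\big)-x_k,\qquad1\le k\le n.$$

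The maximum depends on $x$ only through $x_1,\dots,x_{k-1}$. So for each path $B$, the map $\Theta$ is a bijection of $\mathbb R^n$ that preserves Lebesgue measure. Solving one coordinate at a time shows that $\Theta^{-1}(v)$ is jointly continuous in $(v,B)$. For $x\in\mathcal W$,

$$Y_k(1)-x_k=\max\{B_k(1),\Theta_k(x)\},\qquad L_k(1)=\big(\Theta_k(x)-B_k(1)\big)^+.\tag{3.6}$$

Let $b^*\equiv(0,-\ell_1,\dots,-\ell_n)$. Given $B(1)=b^*$, the paths have the law (3.1), and $\Theta^{-1}(0)$ is the initial state of the periodic solution (3.4).

Let $f$ be continuous with compact support in $\mathcal W$. Let $g(v,b)$ be continuous and supported in a small neighborhood of $(0,b^*)$, on which $v_k>b_k$ for $k\ge1$. We compute

$$\int f(x)\,E\,g\big(\Theta(x),B(1)\big)\,dx$$

in two ways. Substituting $v=\Theta(x)$ shows that it is the integral of $g$ against

$$E\big[f(\Theta^{-1}(v))\,\big|\,B(1)=b\big]\prod_{k=0}^n\phi(b_k).\tag{3.7}$$

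By (3.6) and Proposition 1, it is also the integral of $g$ against

$$\int f(x)\,p(x,y,l)\,dx,\qquad y_0=b_0,\quad y_k=x_k+v_k,\quad l_k=v_k-b_k.\tag{3.8}$$

Here the neighborhood is taken so small that $y$ is strictly ordered whenever $f(x)\ne0$.

Both (3.7) and (3.8) are continuous in $(v,b)$. For (3.7), this follows by writing the conditioned path as $\beta_k(t)+b_kt$. The two expressions therefore agree at $(0,b^*)$, which proves (3.5). ■

# 4 An Example

*Corollary 2 (two stations): For $n=2$ and $q_1,q_2\ge0$, formula (1.1) holds. In particular, $P(Q_k>q)=e^{-q(q+\ell_k)}$ for $k=1,2$, and*

$$P(Q_1>q_1,Q_2>q_2)<P(Q_1>q_1)\,P(Q_2>q_2)\quad\text{for all }q_1,q_2>0.$$

Proof of Corollary 2: The indecomposable permutations are $(\pi(0),\pi(1),\pi(2))=(1,2,0)$, $(2,0,1)$, and $(2,1,0)$. For each of them, all the sets $U_k$ and $D_k$ are singletons. At $y=x$, the argument of the $j$th Gaussian factor in (2.2) is

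$$\sum_{k:\,j\in D_k}q_k-\sum_{k:\,j\in U_k}(q_k+\ell_k).$$

So for $j\in D_k$, the operator $\partial_{y_j}+\partial_{l_k}$ acts as $\partial_{q_k}$. The numerator of (3.5) is thus $\partial_{q_1}\partial_{q_2}$ applied to

$$\phi(q_1+\ell_1)\phi(q_2+\ell_2)\phi(q_1+q_2)+\phi(q_1+q_2+\ell_1+\ell_2)\big[\phi(q_1)\phi(q_2)-\phi(0)\phi(q_1+q_2)\big].$$

Integrating over $(q_1,\infty)\times(q_2,\infty)$ and dividing by $\phi(0)\phi(\ell_1)\phi(\ell_2)$ gives (1.1). ■

The net input to the first station is a $(2,2)$ GMSI process with drift $-\ell_1$, so its marginal law agrees with Corollary 3 of [1]. A long period corresponds to large $\ell_k$. As $\ell_1,\ell_2\to\infty$, formula (1.1) shows that $\ell_1Q_1$ and $\ell_2Q_2$ converge to independent exponential variables. This recovers the Brownian product form.

# 5 Eigenfunctions for a Periodic Queue

Let $\beta^{(m)}$ be a Brownian bridge from $0$ to $0$ on $[0,m]$. For $h\in\mathcal C$ and $|s|<1$, define

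$$\psi_m(h)\equiv E\Big[\max_{[0,m]}\big(h-\beta^{(m)}\big)-\max_{[0,m]}\big(-\beta^{(m)}\big)\Big],\qquad \Psi_s(h)\equiv\exp\Big(\sum_{m\ge1}\frac{s^m}m\,\phi_m(0)\,\psi_m(h)\Big).$$

Also let

$$a_s(y)\equiv\sum_{m\ge1}\frac{s^m}m\,\phi_m(y)=-\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\omega y}\log\big(1-se^{-\omega^2/2}\big)\,d\omega.\tag{5.1}$$

Each $\psi_m$ is $1$-Lipschitz and commutes with adding constants. Since $E\max\beta^{(m)}=\sqrt{\pi m/8}$, we have $-\sqrt{\pi m/8}\le\psi_m(h)-\max h\le0$. Consequently, for constants $b$,

$$\Psi_s(h+b)=e^{a_s(0)b}\,\Psi_s(h),\qquad \big|\log\Psi_s(h)-a_s(0)\max h\big|\le\sum_{m\ge1}\frac{|s|^m}{4m}.\tag{5.2}$$

For a continuous function $a$ on $[0,\infty)$, with convolution powers $a^{*j}$ taken on that half-line, define

$$\chi[a]\equiv\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,a^{*j}.\tag{5.3}$$

For each $\ell$, this is an entire map of $C[0,\ell]$ into itself. In terms of Laplace transforms, $1-\widehat{\chi[a]}=e^{-\hat a}$.

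Let $G_m$ be a random walk with standard normal steps. The Spitzer–Baxter identity (Feller [15], Section XVIII.3) states that

$$\chi[a_s](\ell)=\sum_{m\ge1}s^mf_m(\ell),\qquad f_m(\ell)\,d\ell\equiv P(G_1\le0,\dots,G_{m-1}\le0,\ G_m\in d\ell).\tag{5.4}$$

*Theorem 2: Let $B(t)=\beta(t)-\ell t$, where $\ell>0$ and $\beta$ is a periodically extended standard Brownian bridge. For every $h\in\mathcal C$ and $0<|s|<1$,*

$$E\,\Psi_s(R_Bh)=\frac{\chi[a_s](\ell)}{s\,\phi(\ell)}\;\Psi_s(h).\tag{5.5}$$

Proof of Theorem 2: We prove an exact identity for lattice paths and then pass to the limit.

*Step 1: a lattice queue.* Fix an even $N$. A *wall* is an $N$-periodic path $g:\mathbb Z\to\mathbb Z$ with steps $\pm1$ and with $g(0)$ even. Given a wall and a ceiling $M$, form the directed graph with vertices $(t,y)$, where $y\equiv t\pmod2$ and $g(t)\le y\le M$, and with edges $(t,y)\to(t+1,y\pm1)$. The upward steps of $g$ itself have weight $(1+z)/2$, and all other edges have weight $1/2$. Let $K_{g,z}$ be the matrix of total path weights from time $0$ to time $N$.

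These weights describe the recursion $y\mapsto\max\{y+\varepsilon,g(t+1)\}$, where each driving step $\varepsilon=\pm1$ has weight $1/2$. A factor $z$ is recorded whenever the maximum exceeds $y+\varepsilon$. Such a push always has size two.

A closed path of length $mN$ with $k$ pushes has driving steps with sum $-2k$. Conversely, fix driving steps with sum $-2k<0$ and ignore the ceiling. As in (2.1), the map from initial to final position has the form $x\mapsto\max\{x-2k,c\}$, with $c\ge g(0)$ even. It has exactly one fixed point. So each such driving sequence produces exactly one closed path, and that path has $k$ pushes.

Let $S$ be a simple random walk. For fixed $m$ and all large $M$, we conclude that

$$\operatorname{tr}K_{g,z}^m-\operatorname{tr}K_{g,0}^m=\sum_{k\ge1}z^k\,P(S_{mN}=2k).\tag{5.6}$$

The right side does not depend on the wall.

A closed path without pushes is a translate $x+S$ with $S_{mN}=0$, where $x$ is even and $\max(g-S)\le x\le M-\max S$. Counting these $x$ for two walls $g$ and $g'$ gives, for all large $M$,

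$$\operatorname{tr}K_{g,0}^m-\operatorname{tr}K_{g',0}^m=e_m(g')-e_m(g),\qquad e_m(g)\equiv\tfrac12E\Big[\max_{[0,mN]}(g-S);\ S_{mN}=0\Big].\tag{5.7}$$

*Step 2: non-intersecting paths.* Two paths in the graph cannot exchange order without meeting. By the Lindström–Gessel–Viennot lemma [16], a principal minor of $K_{g,z}$ is therefore the total weight of the families of vertex-disjoint closed paths with the given starting points. Thus $\det(I-sK_{g,z})$ is the sum over all such families, with a factor $-s$ for each path.

Only the lowest path $Y$ of a family can touch the wall. The remaining paths form a family lying on or above the wall $Y+2$, with all edge weights $1/2$. Writing $w_z(Y)$ for the weight of $Y$, we obtain

$$\det(I-sK_{g,z})=1-s\sum_Yw_z(Y)\det(I-sK_{Y+2,0}).\tag{5.8}$$

By Step 1, the terms containing $z^k$ with $k\ge1$ correspond to driving paths $S$ with $S_N=-2k$. The associated closed path is $R_Sg$, defined as in (3.2) with period $N$.

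Subtract from (5.8) its value at $z=0$, and divide by $\det(I-sK_{g,0})$. Then apply the identity $\det(I-sK)=\exp\big(-\sum_ms^m\operatorname{tr}K^m/m\big)$ together with (5.6) and (5.7). This gives

$$\begin{aligned}&1-\exp\Big(-\sum_{m,k\ge1}\frac{s^m}m\,z^k\,P(S_{mN}=2k)\Big)\\&\qquad=s\sum_{k\ge1}z^k\,E\Big[\exp\Big(\sum_{m\ge1}\frac{s^m}m\big(e_m(R_Sg+2)-e_m(g)\big)\Big);\ S_N=-2k\Big].\end{aligned}\tag{5.9}$$

The identity holds to any given order in $s$ once $M$ is large. Neither side involves $M$, so it is an identity of formal power series.

*Step 3: the limit.* Choose walls $g_N$ with $N^{-1/2}g_N(N\,\cdot)\to h$ uniformly, and integers $k_N$ with $2k_N/\sqrt N\to\ell$. Fix $d\ge1$. Take the coefficient of $s^dz^{k_N}$ in (5.9) and multiply it by $\sqrt N/2$.

By the local limit theorem, $\frac{\sqrt N}2P(S_{mN}=2k)-\phi_m(2k/\sqrt N)\to0$ uniformly in $k$. The left side is a finite combination of Riemann sums for convolutions on $[0,\ell]$. It converges to the coefficient of $s^d$ in $\chi[a_s](\ell)$.

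On the right side, the rescaled conditioned walks converge weakly to Brownian bridges (Liggett [17]). Their supremum norms have bounded moments of every order. Indeed, by the local limit theorem, each half of a conditioned walk has a bounded density with respect to the free walk.

As functions of the rescaled wall, the $e_m$ are Lipschitz uniformly in $N$. Along walls converging to any $h'\in\mathcal C$, they converge to $\phi_m(0)E\max(h'-\beta^{(m)})$. The map (3.2) is also Lipschitz in both paths. Finally, the coefficient of $s^{d-1}$ in the exponential is a polynomial in finitely many of the differences $e_m(R_Sg+2)-e_m(g)$. Hence the right side converges to the expectation of the coefficient of $s^d$ in $s\,\phi(\ell)\,\Psi_s(R_Bh)/\Psi_s(h)$.

The ratio $\Psi_s(R_Bh)/\Psi_s(h)$ is analytic in $|s|<1$. It is bounded there by $\exp(C\|R_Bh-h\|)$, which is integrable by (3.3). Equality of the coefficients therefore proves (5.5). ■

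# 6 Long Lines

By (5.2), Theorem 2 controls exponential moments of order $\gamma=a_s(0)$. For $|s|<1$, these orders fill only a bounded interval. To reach every real $\gamma$, consider the pairs $(s,a)$ on the following two branches, with $a_s$ given by the integral in (5.1):

$$\begin{aligned}&\text{(i)}&&-\infty<s\le1,&&a=a_s;\\&\text{(ii)}&&s=e^{-\kappa^2/2},\ \kappa>0,&&a(y)=a_s(y)+\frac{2\sinh\kappa y}y.\end{aligned}\tag{6.1}$$

*Proposition 2: For each $\ell>0$, the two branches form a single real-analytic curve in $\mathbb R\times C[0,\ell]$. Along this curve, $a(0)$ increases strictly from $-\infty$ to $\infty$.*

Proof of Proposition 2: Analyticity is clear away from the junction $s=1$. For $s=e^{-\kappa^2/2}$ with $\kappa>0$ small,

$$\partial_\kappa a_s(y)=-\frac\kappa{2\pi}\int_{\mathbb R}\frac{e^{\mathrm i\omega y}\,d\omega}{e^{(\omega^2+\kappa^2)/2}-1}=-e^{-\kappa y}+\kappa J(\kappa^2,y).$$

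Here we moved the contour to $\operatorname{Im}\omega=1$, crossing only the pole $\omega=\mathrm i\kappa$. The remaining integral $J$ is analytic in $\kappa^2$ near zero. It follows that $a_s(y)+\sinh(\kappa y)/y$ extends to an even analytic function of $\kappa$. The continuation of branch (i) from $\kappa$ to $-\kappa$ is therefore branch (ii).

On branch (i), formula (5.1) shows that $a_s(0)$ is strictly increasing and tends to $-\infty$ with $s$. On branch (ii),

$$\partial_\kappa a(0)=2-\kappa\sum_{m\ge1}\frac{e^{-m\kappa^2/2}}{\sqrt{2\pi m}}\ \ge\ 2-\kappa\int_0^\infty\frac{e^{-m\kappa^2/2}}{\sqrt{2\pi m}}\,dm=1.\qquad■$$

For real $\gamma\ne0$, let $(s,a)$ be the unique point of (6.1) with $a(0)=\gamma$. Define

$$\lambda(\gamma,\ell)\equiv\log\frac{\chi[a](\ell)}{s\,\phi(\ell)},\qquad\lambda(0,\ell)\equiv0.\tag{6.2}$$

The proof of Theorem 3 will show that the ratio is positive.

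Let $\mathcal G\equiv\{g\in\mathcal C:\max g=0\}$. With $B$ as in Theorem 2, define an operator on the bounded Borel functions on $\mathcal G$ by

$$T_{\gamma,\ell}f(g)\equiv E\big[e^{\gamma\max R_Bg}\,f(R_Bg-\max R_Bg)\big].$$

*Proposition 3: For real $\gamma$ and $\ell>0$, the spectral radius $r(\gamma,\ell)$ of $T_{\gamma,\ell}$ is a positive, simple, isolated eigenvalue. Its eigenfunction $\eta_{\gamma,\ell}$, normalized by $\eta_{\gamma,\ell}(0)=1$, is positive and bounded away from zero and infinity. Both $r$ and $\eta$ are real-analytic in $\gamma$.*

Proof of Proposition 3: We use a Doeblin argument of the kind in Champagnat and Villemonais [18]. Write $T=T_{\gamma,\ell}$, and let $B_1,B_2,\dots$ be independent copies of $B$. Then $T^n1(g)=E\exp(\gamma\max R_{B_n}\cdots R_{B_1}g)$. Applying (3.3) to the first station gives

$$Ee^{-|\gamma|\Gamma}\le\frac{T^n1(g)}{T^{n-1}1(0)}\le Ee^{|\gamma|\Gamma}.\tag{6.3}$$

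Next we show that three stations can erase the input. Let $I_2=[\frac18,\frac38]$ and $I_3=[\frac58,\frac78]$, with midpoints $t_2$ and $t_3$. Consider the event that $\|\beta_k\|\le C_k$ for $k=1,2,3$, and that

$$\beta_k(t_k)<\inf_{[0,1]\setminus I_k}\beta_k-(3\ell+4C_{k-1})\qquad\text{for }k=2,3.$$

It has positive probability if $C_1=1$ and then $C_2$ and $C_3$ are chosen large enough.

On this event, let $h_k\equiv R_{B_k}\cdots R_{B_1}g$. By (3.3), the oscillation of $h_{k-1}$ is at most $2\ell+4C_{k-1}$. So for $k=2,3$, the maximum defining $h_k(t)$ is attained only at points $u\in I_k+\mathbb Z$. For $t\in I_3$, the window $[t-1,t]$ meets $I_2+\mathbb Z$ exactly in $I_2$. Therefore

$$h_2(t)=B_2(t)+\max_{I_2}(h_1-B_2)\qquad\text{for }t\in I_3.$$

Since $h_3$ uses $h_2$ only on $I_3+\mathbb Z$, the function $h_3-\max h_3$ does not depend on $g$. Also, $|\max h_3|$ is bounded on the event. Hence there are $\epsilon>0$ and a probability measure $\nu$ such that

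$$T^3(g,\cdot)\ge\epsilon\,\nu\qquad\text{for all }g\in\mathcal G.\tag{6.4}$$

Let $r_n\equiv T^{n+1}1/T^n1$. Each value of $r_{n+1}$ is an average of values of $r_n$, so the intervals $[\inf r_n,\sup r_n]$ are nested. Moreover, $r_{n+3}$ is obtained from $r_n$ by the Markov kernel

$$T^3(g,dg')\,\frac{T^n1(g')}{T^{n+3}1(g)}.$$

By (6.3) and (6.4), this kernel dominates a fixed positive multiple of $\nu$. The intervals therefore shrink geometrically to a number $r>0$. It follows that $r^{-n}T^n1$ converges uniformly to a function $\eta$ that is bounded away from zero and infinity and satisfies $T\eta=r\eta$.

The kernel $T(g,dg')\,\eta(g')/(r\eta(g))$ is Markov, and its third power satisfies Doeblin's condition by (6.4). So $r$ is an algebraically simple eigenvalue, and the rest of the spectrum lies in a smaller disc. By (3.3), the map $\gamma\mapsto T_{\gamma,\ell}$ is entire in operator norm. A simple isolated eigenvalue of an analytic family is analytic, as is its eigenprojection (Kato [19], Section VII.1). ■

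Let $W_n\equiv Q_1+\dots+Q_n=Y_n(0)$ be the stationary total content of the line.

*Theorem 3: Consider the model (3.1) with $0<\ell_k\le\bar\ell<\infty$ for all $k\ge1$. For every real $\gamma$ and every $n\ge1$,*

$$\Big|\log E\,e^{\gamma W_n}-\sum_{k=1}^n\lambda(\gamma,\ell_k)\Big|\le C(\gamma,\bar\ell),\tag{6.5}$$

*where $C(\gamma,\bar\ell)$ is finite and tends to zero as $\gamma\to0$. For each $\ell>0$, the function $\lambda(\cdot,\ell)$ is real-analytic on $\mathbb R$.*

Proof of Theorem 3: First let $\gamma=a_s(0)$ with $s$ real and $0<|s|<1$. By (5.2) and Theorem 2, the restriction of $\Psi_s$ to $\mathcal G$ is a positive eigenfunction of $T_{\gamma,\ell}$, bounded away from zero and infinity. Its eigenvalue must be the spectral radius. Since $\Psi_s(0)=1$, we obtain $\eta_{\gamma,\ell}=\Psi_s$ on $\mathcal G$. With $a=a_s$, we also obtain

$$s\,\phi(\ell)\,r\big(a(0),\ell\big)=\chi[a](\ell).\tag{6.6}$$

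By Propositions 2 and 3, both sides of (6.6) are analytic along the curve (6.1). So (6.6) holds on the whole curve, and $\lambda=\log r$ for every real $\gamma$. In the same way, $\eta_{\gamma,\ell}-\eta_{\gamma,\ell'}$ is analytic in $\gamma$ and vanishes near zero. Hence $\eta_\gamma\equiv\eta_{\gamma,\ell}$ does not depend on $\ell$ for any real $\gamma$.

Put $H(h)\equiv e^{\gamma\max h}\,\eta_\gamma(h-\max h)$. Since $B_k$ is independent of $Y_{k-1}$, (3.4) gives

$$E\,H(Y_{n-1})=E\,H(B_0)\prod_{k=1}^{n-1}r(\gamma,\ell_k).$$

Therefore

$$\Big|\log Ee^{\gamma\max Y_{n-1}}-\sum_{k=1}^{n-1}\lambda(\gamma,\ell_k)\Big|\le2\sup_{\mathcal G}|\log\eta_\gamma|+\big|\log Ee^{\gamma\max B_0}\big|.$$

Let $\bar\Gamma\equiv\bar\ell+2\|\beta\|$. By (3.3), both $Ee^{\gamma W_n}/Ee^{\gamma\max Y_{n-1}}$ and $r(\gamma,\ell_n)$ lie between $Ee^{-|\gamma|\bar\Gamma}$ and $Ee^{|\gamma|\bar\Gamma}$. This proves (6.5). All the error terms vanish as $\gamma\to0$, because $\eta_\gamma\to1$ uniformly. ■

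*Corollary 3 (central limit theorem): If $\ell_k=\ell>0$ for all $k\ge1$, then $(W_n-n\bar q)/\sqrt n$ converges in distribution to $N(0,\sigma^2)$, where*

$$\bar q=\int_0^\infty e^{-q(q+\ell)}\,dq,\qquad \sigma^2=\sqrt\pi\int_0^\infty e^{-\ell q-3q^2/4}\big(1+\operatorname{erf}(q/2)\big)\,dq-\sqrt\pi\,\bar q-\bar q^{\,2}.\tag{6.7}$$

Proof of Corollary 3: Applying (6.5) at $\gamma/\sqrt n$ shows that the moment generating functions converge, with $\bar q=\partial_\gamma\lambda(0,\ell)$ and $\sigma^2=\partial_\gamma^2\lambda(0,\ell)$. It remains to compute these derivatives.

Inverting $\gamma=a_s(0)$ gives $s=\sqrt{2\pi}\,\gamma-\pi\gamma^2/\sqrt2+O(\gamma^3)$. By (5.4),

$$e^{\lambda(\gamma,\ell)}=1+\frac{sf_2(\ell)+s^2f_3(\ell)}{\phi(\ell)}+O(s^3),$$

where

$$f_2(\ell)=\int_0^\infty\phi(q)\,\phi(q+\ell)\,dq,\qquad f_3(\ell)=\int_0^\infty\phi_2(q)\,\frac{1+\operatorname{erf}(q/2)}2\,\phi(q+\ell)\,dq.$$

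Substitution gives (6.7). ■

As $\ell\to0$, formula (6.7) gives

$$\sigma^2\to\frac{4\pi}{3\sqrt3}-\frac{3\pi}4\approx0.062,$$

whereas $\operatorname{Var}Q_1\to1-\pi/4\approx0.215$. As $\ell\to\infty$, expanding the integrands at $q=0$ gives $\sigma^2\sim\sqrt\pi/(2\ell^3)$, whereas $\operatorname{Var}Q_1\sim\ell^{-2}$. For a long period, the product form thus describes the first two stations well. It nevertheless overstates the variance of a sufficiently long line, by a factor asymptotic to $2\ell/\sqrt\pi$.

*Corollary 4 (large deviations): If $\ell_k=\ell>0$ for all $k\ge1$, then $W_n/n$ satisfies a large deviation principle with speed $n$ and rate function*

$$I(w)=\sup_{\gamma\in\mathbb R}\big(\gamma w-\lambda(\gamma,\ell)\big).$$

*As $w\to\infty$, $I(w)\sim2w^2$.*

Proof of Corollary 4: By Theorem 3, $n^{-1}\log Ee^{\gamma W_n}$ converges to a function that is finite and differentiable on $\mathbb R$. The first statement is then the Gärtner–Ellis theorem (Dembo and Zeitouni [20], Theorem 2.3.6).

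For $\mu>\kappa$, the Laplace transform of $2\sinh(\kappa y)/y$ is $\log\frac{\mu+\kappa}{\mu-\kappa}$. On branch (ii), the relation $1-\widehat{\chi[a]}=e^{-\hat a}$ therefore gives

$$\chi[a](\ell)=2\kappa e^{-\kappa\ell}+\chi[a_s](\ell)-2\kappa\int_0^\ell e^{-\kappa(\ell-y)}\chi[a_s](y)\,dy.$$

As $\kappa\to\infty$, the last two terms are $O(e^{-\kappa^2/2})$, and $\gamma=2\kappa+o(1)$. By (6.2), $\lambda(\gamma,\ell)\sim\gamma^2/8$. Taking the Legendre transform gives $I(w)\sim2w^2$. ■

By Corollary 2, $\log Ee^{\gamma Q_1}\sim\gamma^2/4$ as $\gamma\to\infty$. A line of independent copies of $Q_1$ would therefore have a rate function asymptotic to $w^2$, half the true value.
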